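\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{example}{Example}

\newcommand{\card}{\operatorname{card}}
\newcommand{\MM}{\mathcal{M}}

\title{All Maximal Consistent Subsystems of Max-$T$ Fuzzy Relational Equations with a Continuous T-norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a system $A \Box_T^{\max} x=b$ of $n$ fuzzy relational equations in $m$ unknowns. When $T$ is the minimum, the product or the \L ukasiewicz t-norm, Baaj constructed one canonical maximal consistent subsystem. We prove that, for every continuous t-norm, \emph{all} the maximal consistent subsystems are reached from the canonical one in at most $n$ moves. Each move is determined by the choice of one unknown to raise, and ends at a maximal consistent subsystem. We deduce a method that lists these subsystems without repetition, with delay $O(n^2m^2)$ and memory $O(nm)$, where an evaluation of $T$ or of its residual implicator counts as one operation. Both results remain true when each equation is given an error bound. Continuity cannot be dropped: for every discontinuous t-norm, the canonical construction fails on a system of two equations, and no output-polynomial listing algorithm exists unless $\mathrm{P}=\mathrm{NP}$.
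\end{abstract}

\section{Introduction}

Since the work of Sanchez \cite{sanchez}, it has been known that the consistency of a $\max$-$\min$ system of fuzzy relational equations is decided by testing a single vector. The same test applies to $\max$-$T$ systems when $T$ is a continuous t-norm \cite{miyakoshi,pedrycz}. When the test fails, one can either modify the data or give up some of the equations.

Modifications of the right-hand side have been studied for the $L_\infty$ norm \cite{cuninghame,baajmaxmin,baajcheb} and, for $\max$-$\min$ systems, for the $L_1$ and $L_2$ norms \cite{baajmip}. The removal of equations was considered by Cechl\'arov\'a and Diko \cite{cechlarova} and by Li \cite{li}. It leads to the \emph{maximal consistent subsystems}, that is, the consistent sets of equations which are maximal for inclusion.

The work closest to ours is that of Baaj \cite{baaj}. His main theorem \cite[Theorem 1]{baaj} concerns the minimum, the product and the \L ukasiewicz t-norm. It states that, if some equation is solvable on its own, an explicit set $N_c$ of equations is a non-empty maximal consistent subsystem. This set is obtained by computing $n^2m$ numbers. For the minimum only, \cite[Section 5]{baaj} also reaches the other maximal consistent subsystems, through a recursion which builds the family of all consistent subsystems. That family can be exponentially larger than the desired output: the system $x_1=\frac12,\dots,x_{n-1}=\frac12$, $x_{n-1}=1$ has $3\cdot 2^{n-2}$ consistent sets of equations, two of which are maximal. The case of the other t-norms is left open there.

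In this article, we strengthen Baaj's theorem by showing that \emph{$N_c$ generates all the maximal consistent subsystems}. Our results are the following.
\begin{itemize}
\item For any continuous t-norm, we attach to each unknown a partial map on the family of maximal consistent subsystems. Every member of the family is obtained from $N_c$ by at most $n$ applications of these $m$ maps (Theorem \ref{th:main}).
\item For any continuous t-norm, the family can be listed with $O(n^2m^2)$ operations between two outputs and with memory $O(nm)$, an evaluation of $T$ or of its residual implicator being one operation (Theorem \ref{th:list}).
\item For any discontinuous t-norm, the canonical construction fails on some system. Moreover, unless $\mathrm{P}=\mathrm{NP}$, the family cannot be listed in time polynomial in the sizes of the input and the output (Theorem \ref{th:disc}).
\end{itemize}
The first two results are proved with an arbitrary error bound on each equation. They therefore also describe the maximal subsystems whose Chebyshev distance is at most a given number. To our knowledge, no output-polynomial listing method had been given before, even for the three t-norms of \cite{baaj}.

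The main new ingredient is an exchange property (Proposition \ref{prop:exchange}). We turn it into an algorithm by the reverse search of Avis and Fukuda \cite{avis} and the alternating output technique \cite{uno}. Deleting constraints and solving again is also the way in which Matou\v{s}ek \cite{matousek} visits the bases of an LP-type problem; the difficulty here is to move between maximal subsystems only. Our hardness proofs encode, by $\max$-$T$ systems, a variant of a construction of Lawler, Lenstra and Rinnooy Kan \cite{lawler}. For comparison, the maximal irredundant sets of a hypergraph are defined by a condition resembling (\ref{eq:witness}) below, and cannot be listed in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$ \cite{boros}; see also \cite{castelo}.

Section \ref{sec:background} recalls how $\max$-$T$ systems are solved, and the definition of $N_c$. Section \ref{sec:prelim} introduces error bounds and proves a test of maximality. Section \ref{sec:main} contains the exchange property and the main theorem, and Section \ref{sec:method} the listing method. Section \ref{sec:limits} treats discontinuous t-norms and prescribed equations. We end with an application and a question.

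\section{Background}\label{sec:background}

In this section, we collect the facts on t-norms and on $\max$-$T$ systems that we need, and we recall the canonical subsystem of \cite{baaj}.

\begin{notation}
We put $N=\{1,\dots,n\}$ and $M=\{1,\dots,m\}$. Vectors are ordered componentwise, and $x\wedge y$ is the componentwise minimum of $x$ and $y$.
\end{notation}

\subsection{T-norms and residual implicators}

A t-norm is a commutative, associative and non-decreasing map $T:[0,1]^2\to[0,1]$ with neutral element $1$, see \cite{klement}. It satisfies $T(a,0)=0$. Its residual implicator is
\[
\mathcal I_T(a,c)=\sup\{z\in[0,1]\mid T(a,z)\le c\}.
\]
If $T$ is continuous, then for all $a,c,z\in[0,1]$:
\begin{align}
T(a,z)\le c &\iff z\le \mathcal I_T(a,c), \label{eq:res}\\
\mathcal I_T(a,c)<1 &\implies T(a,\mathcal I_T(a,c))=c. \label{eq:tight}
\end{align}
The equivalence (\ref{eq:res}) says that the supremum is attained. For (\ref{eq:tight}), let $z$ decrease to $\mathcal I_T(a,c)$ in the inequality $T(a,z)>c$.

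\subsection{Solving $\max$-$T$ systems}

Given $A=[a_{ij}]\in[0,1]^{n\times m}$ and $b=[b_i]\in[0,1]^n$, the system $(S):A\Box_T^{\max}x=b$, with unknown $x\in[0,1]^m$, consists of the equations
\[
f_i(x)=b_i\quad(i\in N),\qquad\text{where}\quad f_i(x)=\max_{j\in M}T(a_{ij},x_j).
\]
We identify a set $R\subseteq N$ with the subsystem formed by its equations. It is \emph{consistent} if these equations have a common solution; in particular, the empty set is consistent. Let $e$ be the vector given by
\begin{equation}\label{eq:e}
e_j=\min_{k\in N}\mathcal I_T(a_{kj},b_k).
\end{equation}
For a continuous t-norm, $(S)$ is consistent if and only if $e$ is a solution \cite{sanchez,miyakoshi,pedrycz}.

\subsection{The canonical maximal consistent subsystem}

For a continuous t-norm, the Chebyshev distance of a non-empty subsystem $R$ is
\[
\Delta_R=\min_{x\in[0,1]^m}\ \max_{i\in R}|f_i(x)-b_i|,
\]
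the minimum being attained by compactness. For the minimum, the product and the \L ukasiewicz t-norm, Baaj \cite{baaj} writes $\Delta_N=\max_i\delta_i$ with $\delta_i=\min_j\max_k\delta^T_{ijk}$, where the $\delta^T_{ijk}$ are explicit non-negative numbers. He then defines $N_c=\{i\in N\mid\delta_i=0\}$. In each of the three cases, his formula for $\delta^T_{ijk}$ vanishes exactly when $T(a_{ij},\mathcal I_T(a_{kj},b_k))\ge b_i$. Since $f_i(e)\le b_i$, this gives
\begin{equation}\label{eq:nc}
N_c=\{i\in N\mid f_i(e)=b_i\}.
\end{equation}
We take (\ref{eq:nc}) as the definition of $N_c$ for an arbitrary t-norm. Our proofs do not use the numbers $\delta^T_{ijk}$.

\begin{example}\label{ex:run}
Let $T$ be the product, and
\[
A=\begin{bmatrix}1&0.4\\0.4&1\\0.5&0.25\\0.25&0.5\end{bmatrix},\qquad
b=\begin{bmatrix}0.2\\0.2\\0.2\\0.2\end{bmatrix}.
\]
Then $e=(0.2,0.2)$, and the values $f_i(e)$ are $0.2,\,0.2,\,0.1,\,0.1$. The system is inconsistent, and $N_c=\{1,2\}$.
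\end{example}

\section{Preliminaries}\label{sec:prelim}

In Sections \ref{sec:prelim}, \ref{sec:main} and \ref{sec:method}, \emph{$T$ is an arbitrary continuous t-norm}. In this section, we apply the construction (\ref{eq:nc}) to every subsystem, allowing error bounds, and we determine when the result is maximal in the whole system.

\subsection{Error bounds and notations}

We fix a vector $\eta\in[0,1]^n$ of error bounds, as in \cite{baajmip}, and put $\underline b_i=\max(b_i-\eta_i,0)$ and $\overline b_i=\min(b_i+\eta_i,1)$.

\begin{definition}
A vector $x$ \emph{satisfies} the equation $i$ if $\underline b_i\le f_i(x)\le\overline b_i$. A set $R\subseteq N$ is \emph{$\eta$-consistent} if some vector satisfies all its equations. We denote by $\MM$ the family of the $\eta$-consistent sets that are maximal for inclusion.
\end{definition}

For $\eta=0$, the members of $\MM$ are the maximal consistent subsystems of $(S)$. For $\eta=(\delta,\dots,\delta)$, a non-empty set $R$ is $\eta$-consistent if and only if $\Delta_R\le\delta$. Every subset of an $\eta$-consistent set is $\eta$-consistent.

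\begin{notation}
Let $u_{ij}=\mathcal I_T(a_{ij},\overline b_i)$ and $u_i=(u_{i1},\dots,u_{im})$. For $U\subseteq N$, we put
\[
e(U)=\bigwedge_{i\in U}u_i,\qquad
C(U)=\{i\in U\mid f_i(e(U))\ge\underline b_i\},\qquad
H(U)=\{i\in N\mid e(U)\le u_i\},
\]
with $e(\emptyset)=(1,\dots,1)$. We write $U+w$ for $U\cup\{w\}$. Finally, we put $N_c=C(N)$, which agrees with (\ref{eq:nc}) when $\eta=0$.
\end{notation}

By (\ref{eq:res}), we have
\begin{equation}\label{eq:upper}
f_i(x)\le\overline b_i\iff x\le u_i.
\end{equation}
Thus $C(U)$ is the set of the equations of $U$ satisfied by $e(U)$, and $H(U)$ is the set of all the equations whose upper bound is respected by $e(U)$. We have $C(U)\subseteq U\subseteq H(U)$. If $U\subseteq V$, then $e(V)\le e(U)$.

\subsection{Preliminary results}

\begin{lemma}\label{lem:basic}
Let $U\subseteq N$ and $w\in N$.
\begin{enumerate}
\item The set $C(U)$ is $\eta$-consistent, and $U$ is $\eta$-consistent if and only if $C(U)=U$.
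\item $e(C(U))=e(U)=e(H(U))$. In particular, $H(C(U))=H(U)$.
\item $C(U+w)\cap U\subseteq C(U)$.
\item $C(C(U)+w)=C(U+w)$.
\item If $w\notin H(U)$, then $w\in C(U+w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The vector $e(U)$ satisfies the equations of $C(U)$. If some $x$ satisfies all the equations of $U$, then $x\le e(U)$ by (\ref{eq:upper}). Hence $f_i(e(U))\ge f_i(x)\ge\underline b_i$ for all $i\in U$, and $C(U)=U$.

2. We have $e(U)\le e(C(U))$, so the two vectors agree at every $j$ with $e(U)_j=1$. Suppose that $e(U)_j<1$, and take $i\in U$ with $u_{ij}=e(U)_j$. By (\ref{eq:tight}),
\[
f_i(e(U))\ge T(a_{ij},u_{ij})=\overline b_i\ge\underline b_i.
\]
So $i\in C(U)$, and $e(C(U))_j\le u_{ij}=e(U)_j$. Next, $e(U)\le e(H(U))$ by the definition of $H(U)$, and the reverse inequality follows from $U\subseteq H(U)$. Finally, $H(U)$ depends only on $e(U)$.

3. This follows from $e(U+w)\le e(U)$, since each $f_i$ is non-decreasing.

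4. By statement 2, $e(C(U)+w)=e(U+w)$. By statement 3, the equations of $U+w$ satisfied by this vector all lie in $C(U)+w$.

5. There is $j$ with $u_{wj}<e(U)_j\le1$. Then $e(U+w)_j=u_{wj}$, and (\ref{eq:tight}) gives $f_w(e(U+w))\ge\overline b_w\ge\underline b_w$.
\end{proof}

Statement 1 is the classical consistency test. Statement 4 is a form of Plott's path independence \cite{plott}, a property also enjoyed by the map which sends a finite set of points to its extreme points, see \cite{koshevoy}.

\begin{lemma}\label{lem:recover}
If $R\in\MM$, then $R=C(H(R))$. Moreover, $R=N_c$ if and only if $H(R)=N$.
\end{lemma}

\begin{proof}
The vector $e(H(R))=e(R)$ satisfies the equations of $R$, so $R\subseteq C(H(R))$. The latter set is $\eta$-consistent, and maximality gives equality. If $H(R)=N$, we obtain $R=C(N)=N_c$. Conversely, $H(N_c)=H(N)=N$ by Lemma \ref{lem:basic}(2).
\end{proof}

We now give a test of maximality.

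\begin{lemma}\label{lem:test}
Let $U\subseteq N$ be such that $H(U)=U$. Then
\[
C(U)\in\MM\iff\forall w\in N\setminus U,\quad \card\big(C(U+w)\cap U\big)<\card C(U).
\]
\end{lemma}

\begin{proof}
The set $C(U)$ belongs to $\MM$ if and only if no set $C(U)+w$ with $w\notin C(U)$ is $\eta$-consistent. By Lemma \ref{lem:basic}(1) and (4), the set $C(U)+w$ is $\eta$-consistent if and only if
\[
C(U+w)=C(U)+w.
\]
This equality is false for $w\in U\setminus C(U)$. For $w\notin U=H(U)$, Lemma \ref{lem:basic}(5) and (3) give $w\in C(U+w)$ and $C(U+w)\cap U\subseteq C(U)$. The equality then holds exactly when the two sides of this inclusion have the same cardinality.
\end{proof}

\section{Obtaining all the maximal consistent subsystems from the canonical one}\label{sec:main}

In this section, we define one move for each unknown. We then prove the exchange property (Proposition \ref{prop:exchange}) and deduce the main result (Theorem \ref{th:main}).

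Let $R\in\MM$, $j\in M$ and $t\in[0,1]$. Let $z$ be the vector obtained from $e(R)$ by raising its $j$-th component to $\max(e(R)_j,t)$. The equations whose upper bound is still respected form the set
\begin{equation}\label{eq:ray}
V_j(R,t)=\{s\in N\mid z\le u_s\}=\{s\in H(R)\mid u_{sj}\ge t\}.
\end{equation}

\begin{definition}
The \emph{$j$-chain} of $R\in\MM$ is the sequence
\[
H(R)=U_0\supsetneq U_1\supsetneq\dots\supsetneq U_p\qquad(0\le p\le n)
\]
of the distinct sets $V_j(R,t)$, for $t\in[0,1]$. The \emph{$j$-successor} of $R$ is $\nu_j(R)=C(U_q)$, where $q$ is the least index $\ge1$ such that $C(U_q)\in\MM$. If there is no such index, $\nu_j(R)$ is undefined.
\end{definition}

In other words, we raise $x_j$, drop the equations whose upper bound is exceeded, and apply the canonical construction to the remaining ones. We stop as soon as a new maximal subsystem appears. The next lemma shows, in particular, that the test of Lemma \ref{lem:test} applies along the chain.

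\begin{lemma}\label{lem:chain}
Let $U_0\supsetneq\dots\supsetneq U_p$ be the $j$-chain of $R\in\MM$, and let $0\le q\le p$. Then $H(C(U_q))=H(U_q)=U_q$. If $C(U_q)\in\MM$, the $j$-chain of $C(U_q)$ is $U_q\supsetneq\dots\supsetneq U_p$.
\end{lemma}

\begin{proof}
Write $U_q=V_j(R,t)$, and let $z$ be as in (\ref{eq:ray}). Then $z\le e(U_q)$. Every $s\in H(U_q)$ thus satisfies $z\le u_s$, so it belongs to $U_q$. Together with Lemma \ref{lem:basic}(2), this proves the first claim. If $C(U_q)\in\MM$, it follows that $V_j(C(U_q),t')=V_j(R,\max(t,t'))$ for all $t'\in[0,1]$, which is the second claim.
\end{proof}

We now fix $I\in\MM$ with $I\ne N_c$, and we look for a chain that passes through $H(I)$. Put
\[
x=e(I),\qquad W=N\setminus H(I).
\]
The set $W$ is disjoint from $I$, and it is non-empty by Lemma \ref{lem:recover}. For $w\in W$, let
\begin{equation}\label{eq:J}
J(w)=\{i\in I\mid f_i(x\wedge u_w)\ge\underline b_i\}.
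\end{equation}
These are the equations of $I$ that remain satisfied when the upper bound of $w$ is imposed.

\begin{lemma}\label{lem:J}
For every $w\in W$, the set $J(w)+w$ is $\eta$-consistent, $e(J(w)+w)=x\wedge u_w$, and $J(w)\ne I$.
\end{lemma}

\begin{proof}
We have $e(I+w)=x\wedge u_w$, and $w\in C(I+w)$ by Lemma \ref{lem:basic}(5). Hence $C(I+w)=J(w)+w$, and the first two claims follow from Lemma \ref{lem:basic}(1) and (2). If $J(w)=I$, then $I+w$ is $\eta$-consistent, which contradicts the maximality of $I$.
\end{proof}

Imposing $w$ may lower many components of $x$ and destroy many equations of $I$. The exchange property says that, if $w$ destroys as few equations as possible, raising a single unknown is enough to recover all of them.

\begin{proposition}\label{prop:exchange}
Choose successively:
\begin{itemize}
\item $w\in W$ such that $\card J(w)$ is as large as possible;
\item any $R\in\MM$ which contains $J(w)+w$;
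\item any $k\in I\setminus J(w)$, and any $j\in M$ such that $T(a_{kj},x_j)\ge\underline b_k$.
\end{itemize}
Then $H(I)=V_j(R,x_j)\subsetneq H(R)$.
\end{proposition}

\begin{proof}
The set $R$ and the index $k$ exist by Lemma \ref{lem:J}. The index $j$ exists because $x$ satisfies the equation $k$. Put $y=e(R)$. By Lemma \ref{lem:J},
\[
y\le e(J(w)+w)=x\wedge u_w\le x.
\]
If $s\in H(I)$, then $y\le x\le u_s$, so $s\in H(R)$ and $u_{sj}\ge x_j$. This proves $H(I)\subseteq V_j(R,x_j)$.

For the reverse inclusion, let $s\in H(R)\setminus H(I)$. We have to show that $u_{sj}<x_j$. We have $s\in W$ and $y\le x\wedge u_s$. Every $i\in J(w)$ lies in $R$, so
\[
\underline b_i\le f_i(y)\le f_i(x\wedge u_s).
\]
Hence $J(w)\subseteq J(s)$, and the choice of $w$ forces $J(s)=J(w)$. In particular $k\notin J(s)$, which gives
\[
T\big(a_{kj},\min(x_j,u_{sj})\big)\le f_k(x\wedge u_s)<\underline b_k\le T(a_{kj},x_j).
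\]
Therefore $u_{sj}<x_j$, and $H(I)=V_j(R,x_j)$.

Finally, $w\in R\subseteq H(R)$ and $w\notin H(I)$, so the inclusion in $H(R)$ is strict.
\end{proof}

We can now establish the main theorem.

\begin{theorem}\label{th:main}
Let $T$ be a continuous t-norm, let $A\Box_T^{\max}x=b$ be a system of $n$ equations in $m$ unknowns, and let $\eta\in[0,1]^n$. The family $\MM$ of the maximal $\eta$-consistent subsystems has the following properties.
\begin{enumerate}
\item $N_c\in\MM$. In particular, $N_c\neq\emptyset$ if some single equation is $\eta$-consistent.
\item For every $I\in\MM$ other than $N_c$, there are $R'\in\MM$ and $j\in M$ such that $I=\nu_j(R')$ and $H(I)\subsetneq H(R')$.
\item $\MM$ is exactly the family of the sets
\[
\nu_{j_d}\circ\dots\circ\nu_{j_1}(N_c),\qquad 0\le d\le n,\quad j_1,\dots,j_d\in M,
\]
for which this expression is defined.
\end{enumerate}
\end{theorem}

Theorem 1 of \cite{baaj} is the first statement in the case where $\eta=0$ and $T$ is the minimum, the product or the \L ukasiewicz t-norm.

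\begin{proof}\mbox{}\\
$\bullet$ First statement. We apply Lemma \ref{lem:test} to $U=N$. Its condition is vacuous, so $N_c\in\MM$. If some singleton is $\eta$-consistent, the empty set is not maximal, so $N_c\ne\emptyset$.

\noindent
$\bullet$ Second statement. Take $R$ and $j$ as in Proposition \ref{prop:exchange}, and let $U_0\supsetneq\dots\supsetneq U_p$ be the $j$-chain of $R$. Then $H(I)=U_q$ for some $q\ge1$. By Lemma \ref{lem:recover}, $C(U_0)=R$ and $C(U_q)=I$. We can therefore define
\begin{equation}\label{eq:parent}
R'=C(U_{q'}),\qquad\text{where } q'=\max\{l<q\mid C(U_l)\in\MM\}.
\end{equation}
By Lemma \ref{lem:chain}, $H(R')=U_{q'}\supsetneq H(I)$, and the $j$-chain of $R'$ is $U_{q'}\supsetneq\dots\supsetneq U_p$. The first index $l>q'$ with $C(U_l)\in\MM$ is $q$. Hence $\nu_j(R')=I$.

\noindent
$\bullet$ Third statement. The displayed sets belong to $\MM$, by the first statement and the definition of $\nu_j$. Conversely, let $I\in\MM$, and apply the second statement repeatedly. Each application increases $\card H(\cdot)$, which cannot exceed $n$. So $N_c$ is reached after at most $n$ applications.
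\end{proof}

\begin{example}(continued)
For the system of Example \ref{ex:run} with $\eta=0$, we have
\[
u_1=(0.2,0.5),\quad u_2=(0.5,0.2),\quad u_3=(0.4,0.8),\quad u_4=(0.8,0.4).
\]
The $1$-chain of $N_c$ is $\{1,2,3,4\}\supsetneq\{2,3,4\}\supsetneq\{2,4\}\supsetneq\{4\}\supsetneq\emptyset$. Its images under $C$ are $\{1,2\}$, $\{2,3\}$, $\{2\}$, $\{4\}$ and $\emptyset$, and only the first two pass the test of Lemma \ref{lem:test}. Treating the other chains in the same way, we find
\[
\nu_1(\{1,2\})=\{2,3\},\qquad \nu_2(\{1,2\})=\{1,4\},\qquad \nu_2(\{2,3\})=\nu_1(\{1,4\})=\{3,4\}.
\]
All the other successors of these sets are undefined. So the maximal consistent subsystems are $\{1,2\}$, $\{2,3\}$, $\{1,4\}$ and $\{3,4\}$.
\end{example}

\section{Method for listing the maximal consistent subsystems with polynomial delay}\label{sec:method}

In this section, we show that a whole chain can be examined in $O(n^2m)$ operations (Lemma \ref{lem:sweep}). We then list $\MM$ by traversing a tree rooted at $N_c$.

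\subsection{Notations}

The \emph{delay} of a listing algorithm is the largest number of operations performed before the first output, between two consecutive outputs, or after the last one. The algorithm is \emph{output-polynomial} if its total time is bounded by a polynomial in the size of the input and the number of outputs.

We count an arithmetic operation, a comparison, or an evaluation of $T$ or $\mathcal I_T$ as one operation. Memory is the number of stored values. Once the $u_{ij}$ are known, the method uses the data only in two ways:
\begin{equation}\label{eq:comparisons}
\text{it compares the $u_{ij}$ with each other and with $1$, and it compares $T(a_{ij},u_{sj})$ with $\underline b_i$.}
\end{equation}
For rational data and the three t-norms of \cite{baaj}, the bounds below are thus also polynomial in the bit model. For any $U\subseteq N$, one computes $e(U)$, $C(U)$ and $H(U)$ from their definitions in $O(nm)$ operations.

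\subsection{Preliminary result}

\begin{lemma}\label{lem:sweep}
Let $R\in\MM$ and $j\in M$, and let $U_0\supsetneq\dots\supsetneq U_p$ be the $j$-chain of $R$. All the indexes $q$ such that $C(U_q)\in\MM$ can be found with $O(n^2m)$ operations and memory $O(nm)$.
\end{lemma}

\begin{proof}
By sorting the $u_{sj}$, we compute for each $s\in N$ the number $r(s)$ of sets of the chain which contain $s$. Thus $s\in U_q$ if and only if $q<r(s)$. For $i\in N$ and $h\in M$, let
\[
P_{ih}=\{s\in N\mid T(a_{ih},u_{sh})<\underline b_i\},\qquad \tau_{ih}=\max_{s\in P_{ih}}r(s),
\]
with $\tau_{ih}=0$ if $P_{ih}$ is empty. Membership in $P_{ih}$ is tested in $O(1)$ operations, so we do not store these sets. Computing all the $\tau_{ih}$ takes $O(n^2m)$ operations.

Let $V\subseteq N$ and $i\in V$. Since $T(a_{ih},e(V)_h)=\min_{s\in V}T(a_{ih},u_{sh})$, we have
\begin{equation}\label{eq:witness}
i\in C(V)\iff\exists h\in M,\quad P_{ih}\cap V=\emptyset.
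\end{equation}
Moreover, $P_{ih}\cap U_q=\emptyset$ if and only if $\tau_{ih}\le q$. With the convention $\min\emptyset=+\infty$, we obtain for all $i,w\in N$:
\begin{align*}
i\in C(U_q)&\iff \min_{h\in M}\tau_{ih}\le q<r(i),\\
i\in C(U_q+w)\cap U_q&\iff \min_{h\,:\,w\notin P_{ih}}\tau_{ih}\le q<r(i).
\end{align*}
Fix $w$. The second line describes one interval of values of $q$ for each $i$, and these $n$ intervals are computed in $O(nm)$ operations. We mark the endpoints of the non-empty intervals and take partial sums. This gives the numbers $\card(C(U_q+w)\cap U_q)$ for all $q$ in $O(n)$ further operations. The numbers $\card C(U_q)$ are obtained once, in the same way, from the first line.

We treat the indexes $w$ one at a time, and discard each $q$ for which $w\notin U_q$ and the two numbers are equal. By Lemmas \ref{lem:test} and \ref{lem:chain}, the indexes $q$ which are never discarded are those with $C(U_q)\in\MM$.
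\end{proof}

\subsection{The listing method}

Let $I\in\MM$ with $I\neq N_c$. We make the choices of Proposition \ref{prop:exchange} deterministic. For $w$, $k$ and $j$, we take the least admissible indexes. To obtain $R$, we start from $J(w)+w$, scan $1,\dots,n$, and add each index that preserves $\eta$-consistency. The result is maximal, because an index rejected once cannot be added to a larger set. With $R'$ given by (\ref{eq:parent}), we put
\[
\pi(I)=(R',j),
\]
and we call $R'$ the \emph{parent} of $I$. By the proof of Theorem \ref{th:main}, $\nu_j(R')=I$ and $\card H(R')>\card H(I)$. The parent relation therefore defines a tree on $\MM$, with root $N_c$.

We traverse this tree by reverse search \cite{avis}. Between two steps, we keep only a pair $(R,j)$ and the depth of $R$. We output $N_c$, start from $(N_c,1)$, and repeat the following step.
\begin{itemize}
\item If $j\le m$, compute $I=\nu_j(R)$. If $I$ is defined and $\pi(I)=(R,j)$, \emph{move down} to $(I,1)$. Otherwise, replace $j$ by $j+1$.
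\item If $j=m+1$ and $R\ne N_c$, compute $\pi(R)=(R',j')$ and \emph{move up} to $(R',j'+1)$.
\item If $j=m+1$ and $R=N_c$, stop.
\end{itemize}
Following \cite{uno}, a set of even depth is output when we move down to it, and a set of odd depth is output when we move up from it.

\begin{theorem}\label{th:list}
For every continuous t-norm $T$ and every $\eta\in[0,1]^n$, this method outputs each maximal $\eta$-consistent subsystem of $A\Box_T^{\max}x=b$ exactly once. Its delay is $O(n^2m^2)$ operations, in the sense fixed above, and its memory is $O(nm)$.
\end{theorem}

\begin{proof}
If $I=\nu_j(R)$, then $H(I)\subsetneq H(R)$ by Lemma \ref{lem:chain}. So $I\neq N_c$, and $\pi(I)$ is defined. Every move down goes to a child of $R$. Every child $I$ of $R$ is accepted for exactly one value of $j$, namely the second component of $\pi(I)$. The method is thus a depth-first traversal of the tree, and each vertex is output once.

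By Lemma \ref{lem:sweep}, $\nu_j(R)$ is computed in $O(n^2m)$ operations. The same bound holds for $\pi(I)$. Indeed, it requires at most $n$ sets $J(w)$ and at most $n$ consistency tests, each costing $O(nm)$, and one application of Lemma \ref{lem:sweep}. Each of these computations uses memory $O(nm)$.

Between two consecutive moves, as well as before the first and after the last, we compute at most $m$ successors and $m+1$ values of $\pi$. This takes $O(n^2m^2)$ operations. Every move that starts at an odd depth produces an output, whether it goes up or down. As the parity of the depth changes at each move, every second move produces an output.
\end{proof}

\begin{example}
The theorem has a geometric consequence. Consider $n$ distinct rational points of $\mathbb R^d$, with $d$ fixed. The linear forms which take distinct values on these points induce polynomially many orderings of them. These orderings correspond to the cells of an arrangement of at most $\binom n2$ hyperplanes, and can be computed in polynomial time, see \cite{avis}. Let $\rho_j(i)\in N$ be the rank of the point $i$ in the $j$-th ordering, and take the $\max$-product system with $a_{ij}=1/\rho_j(i)$, $b_i=1/(n+1)$ and $\eta=0$.

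Then $u_{ij}=\rho_j(i)/(n+1)$. So $i\in C(U)$ if and only if $i$ is the first point of $U$ in some ordering, that is, a vertex of the convex hull of $U$. Hence the maximal subsets in convex position can be listed with polynomial delay and polynomial memory.
\end{example}

\section{Discontinuous t-norms and prescribed equations}\label{sec:limits}

In this section, we take $\eta=0$. We show that the continuity of $T$ is necessary (Theorem \ref{th:disc}). We also show that listing becomes hard, for every t-norm, if some equations are required to be kept (Proposition \ref{prop:prescribed}). The complexity statements are in the Turing model. The entries of the systems belong to a fixed finite set and are written as symbols.

\subsection{Preliminary results}

Let $\varphi$ be a Boolean formula in conjunctive normal form. Let $\Lambda$ be the set of the literals $v$ and $\bar v$, where $v$ ranges over its variables. Let $\mathcal K$ consist of the clauses of $\varphi$, viewed as subsets of $\Lambda$, and of the pairs $\{v,\bar v\}$. We put
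\[
\mathcal F_\varphi=\{R\subseteq\Lambda\mid R\text{ is disjoint from some }K\in\mathcal K,\text{ or }R\text{ contains no pair }\{v,\bar v\}\}.
\]
The next lemma is an adaptation of the argument of \cite{lawler}.

\begin{lemma}\label{lem:sat}
If the maximal members of $\mathcal F_\varphi$ can be listed from $\varphi$ in output-polynomial time, then $\mathrm P=\mathrm{NP}$.
\end{lemma}

\begin{proof}
Call $R$ a \emph{model} if it meets every $K\in\mathcal K$ and contains no pair $\{v,\bar v\}$. The models are the sets of true literals of the assignments which satisfy $\varphi$. A model is maximal in $\mathcal F_\varphi$, because any strict superset meets every $K$ and contains a pair. Any other maximal member is disjoint from some $K$, hence is equal to $\Lambda\setminus K$.

So, if $\varphi$ is unsatisfiable, there are at most $\card\mathcal K$ maximal members. Run the listing algorithm for the polynomial time that suffices for at most this number of outputs. Then $\varphi$ is satisfiable if and only if the algorithm has not stopped or has output a model.
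\end{proof}

Now let $T$ be a discontinuous t-norm. A t-norm which is continuous in each variable separately is continuous, see \cite[Chapter 1]{klement}. By commutativity, there is thus $\alpha\in(0,1)$ such that $z\mapsto T(\alpha,z)$ is discontinuous. This map is non-decreasing from $0$ to $\alpha$, so it has a jump. We fix $\beta$ such that
\begin{equation}\label{eq:gap}
0<\beta<\alpha\qquad\text{and}\qquad T(\alpha,z)\ne\beta\ \text{ for all }z\in[0,1].
\end{equation}

\begin{lemma}\label{lem:gap}
Suppose that all the entries of $A$ lie in $\{0,\beta,\alpha\}$ and that $b_i=\beta$ for all $i$. Say that $R\subseteq N$ \emph{blocks} the column $j$ if $a_{kj}=\alpha$ for some $k\in R$. Then $R$ is consistent if and only if every row $i\in R$ has an entry $\beta$ in a column which $R$ does not block.
\end{lemma}

\begin{proof}
Let $x$ be a solution of the subsystem $R$. If $j$ is blocked, then $T(\alpha,x_j)\le\beta$, and the inequality is strict by (\ref{eq:gap}). Hence $T(a_{ij},x_j)<\beta$ for every $i$. For $i\in R$, the maximum $f_i(x)=\beta$ is therefore attained in an unblocked column $j$. In that column $a_{ij}$ is neither $\alpha$ nor $0$, so $a_{ij}=\beta$.

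Conversely, if the condition holds, we obtain a solution by putting $x_j=0$ for the blocked columns and $x_j=1$ for the others.
\end{proof}

\subsection{Hardness results}

\begin{theorem}\label{th:disc}
Let $T$ be a discontinuous t-norm, and let $\alpha,\beta$ satisfy (\ref{eq:gap}).
\begin{enumerate}
\item There is a $\max$-$T$ system of two equations, each solvable on its own, for which the set $N_c$ defined by (\ref{eq:nc}) is empty, and hence not maximal.
\item Unless $\mathrm P=\mathrm{NP}$, no output-polynomial algorithm lists the maximal consistent subsystems of the $\max$-$T$ systems whose data lie in $\{0,\beta,\alpha\}$.
\end{enumerate}
\end{theorem}

\begin{proof}\mbox{}\\
$\bullet$ First statement. Take $A=\left[\begin{smallmatrix}\beta&\alpha\\\alpha&\beta\end{smallmatrix}\right]$ and $b=(\beta,\beta)$. By Lemma \ref{lem:gap}, the sets $\{1\}$ and $\{2\}$ are consistent, and $\{1,2\}$ is not. The vector (\ref{eq:e}) has $e_1=e_2$, so $f_1(e)=f_2(e)$. As $e$ cannot solve both equations, it solves neither.

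\noindent
$\bullet$ Second statement. Given $\varphi$, we build a system whose rows are indexed by $\Lambda$, with all right-hand sides equal to $\beta$. It has the following columns:
\begin{itemize}
\item for each $K\in\mathcal K$, a column with $\alpha$ in the rows of $K$ and $\beta$ in the other rows;
\item for each literal $\ell$, a column with $\beta$ in the row $\ell$, $\alpha$ in the row of the opposite literal $\bar\ell$, and $0$ elsewhere.
\end{itemize}
We apply Lemma \ref{lem:gap} to $R\subseteq\Lambda$. If $R$ is disjoint from some $K$, the column $K$ is unblocked and has an entry $\beta$ in every row of $R$, so $R$ is consistent. If $R$ meets every $K$, all the columns of the first kind are blocked. A row $\ell\in R$ can then use only the column $\ell$, which is unblocked exactly when $\bar\ell\notin R$. Thus the consistent sets are the members of $\mathcal F_\varphi$, and Lemma \ref{lem:sat} applies.
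\end{proof}

\begin{corollary}\label{cor:dichotomy}
Assume that $\mathrm P\ne\mathrm{NP}$. For a t-norm $T$, the following statements are equivalent.
\begin{enumerate}
\item $T$ is continuous.
\item For every finite $D\subset[0,1]$, the maximal consistent subsystems of the $\max$-$T$ systems with data in $D$ can be listed with polynomial delay.
\item For every finite $D\subset[0,1]$, they can be listed in output-polynomial time.
\end{enumerate}
\end{corollary}

\begin{proof}
For fixed $T$ and $D$, the results of the comparisons (\ref{eq:comparisons}) can be read from a finite table. So statement 1 implies statement 2, by Theorem \ref{th:list}. Statement 2 implies statement 3, which implies statement 1 by Theorem \ref{th:disc}.
\end{proof}

\begin{proposition}\label{prop:prescribed}
Let $T$ be any t-norm. Unless $\mathrm P=\mathrm{NP}$, no output-polynomial algorithm lists the maximal consistent subsystems which contain a given consistent set $G$ of equations, even when all the data lie in $\{0,1\}$.
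\end{proposition}

\begin{proof}
Given $\varphi$, take unknowns $x_\ell$ for $\ell\in\Lambda$ and $x_K$ for $K\in\mathcal K$, and the equations
\[
\max\Big(x_\ell,\ \max_{K\ni\ell}x_K\Big)=0\quad(\ell\in\Lambda),\qquad
\max\Big(x_v,\ x_{\bar v},\ \max_{K\in\mathcal K}x_K\Big)=1\quad(v\text{ a variable}).
\]
They form a $\max$-$T$ system with data in $\{0,1\}$. Let $G$ be the set of the equations of the second kind; it is consistent. For $R\subseteq\Lambda$, the equations of $R$ say exactly that $x_\ell=0$ for $\ell\in R$ and that $x_K=0$ whenever $K$ meets $R$. All the other unknowns may be set to $1$. Hence $G\cup R$ is consistent if and only if $R\in\mathcal F_\varphi$, and we conclude by Lemma \ref{lem:sat}.
\end{proof}

\section{Conclusion}

For every continuous t-norm, we have shown that the canonical subsystem $N_c$ is the root of a tree whose vertices are all the maximal consistent subsystems. This tree has depth at most $n$, each vertex has at most $m$ children, and it can be traversed with a delay of $O(n^2m^2)$ operations. The result covers the $\max$-product and $\max$-\L ukasiewicz cases left open in \cite{baaj}, and it allows an error bound on each equation. If $\mathrm P\ne\mathrm{NP}$, the continuous t-norms are exactly those for which efficient listing is possible, in the sense of Corollary \ref{cor:dichotomy}.

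When each equation comes from one training example, as in \cite{baajmaxmin}, the complements of the members of $\MM$ are the inclusion-minimal sets of examples whose removal allows the others to be fitted within the prescribed errors. Our method lists all of them. It does not list them by cardinality, and we do not know whether its delay can be lowered to $O(n^2m)$.

\begin{thebibliography}{99}

\bibitem{avis} D.~Avis and K.~Fukuda. Reverse search for enumeration. \emph{Discrete Applied Mathematics}, 65:21--46, 1996.

\bibitem{baaj} I.~Baaj. Maximal consistent subsystems of max-T fuzzy relational equations. arXiv:2311.03059, 2023.

\bibitem{baajmaxmin} I.~Baaj. Max-min learning of approximate weight matrices from fuzzy data. arXiv:2301.06141, 2023.

\bibitem{baajcheb} I.~Baaj. Chebyshev distances associated to the second members of systems of max-product/Lukasiewicz fuzzy relational equations. arXiv:2302.08554, 2023.

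\bibitem{baajmip} I.~Baaj. Computing approximate solutions of inconsistent max-min fuzzy relational equations by mixed-integer programming. arXiv:2612.31401, 2026.

\bibitem{boros} E.~Boros and K.~Makino. Generating minimal redundant and maximal irredundant subhypergraphs. \emph{Discrete Applied Mathematics}, 2024.

\bibitem{castelo} E.~Castelo, J.~Chalopin, O.~Defrain and S.~Vilmin. Generating minimal redundant and maximal irredundant sets in incidence graphs. arXiv:2602.18362, 2026.

\bibitem{cechlarova} K.~Cechl\'arov\'a and P.~Diko. Resolving infeasibility in extremal algebras. \emph{Linear Algebra and its Applications}, 290:267--273, 1999.

\bibitem{cuninghame} R.~A. Cuninghame-Green and K.~Cechl\'arov\'a. Residuation in fuzzy algebra and some applications. \emph{Fuzzy Sets and Systems}, 71:227--239, 1995.

\bibitem{klement} E.~P. Klement, R.~Mesiar and E.~Pap. \emph{Triangular Norms}. Kluwer, 2000.

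\bibitem{koshevoy} G.~A. Koshevoy. Choice functions and abstract convex geometries. \emph{Mathematical Social Sciences}, 38:35--44, 1999.

\bibitem{lawler} E.~L. Lawler, J.~K. Lenstra and A.~H.~G. Rinnooy Kan. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. \emph{SIAM Journal on Computing}, 9:558--565, 1980.

\bibitem{li} P.~Li. \emph{Fuzzy Relational Equations: Resolution and Optimization}. PhD thesis, North Carolina State University, 2009.

\bibitem{matousek} J.~Matou\v{s}ek. On geometric optimization with few violated constraints. \emph{Discrete \& Computational Geometry}, 14:365--384, 1995.

\bibitem{miyakoshi} M.~Miyakoshi and M.~Shimbo. Solutions of composite fuzzy relational equations with triangular norms. \emph{Fuzzy Sets and Systems}, 16:53--63, 1985.

\bibitem{pedrycz} W.~Pedrycz. On generalized fuzzy relational equations and their applications. \emph{Journal of Mathematical Analysis and Applications}, 107:520--536, 1985.

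\bibitem{plott} C.~R. Plott. Path independence, rationality, and social choice. \emph{Econometrica}, 41:1075--1091, 1973.

\bibitem{sanchez} E.~Sanchez. Resolution of composite fuzzy relation equations. \emph{Information and Control}, 30:38--48, 1976.

\bibitem{uno} T.~Uno. Two general methods to reduce delay and change of enumeration algorithms. Technical report, National Institute of Informatics, Tokyo, 2003.

\end{thebibliography}
\end{document}
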